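# The least number of simplices in a triangulation with given mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many simplices a triangulation needs when all its edges have length at most ε. For every norm on $R^n$ and every polytope, the least number per volume of an ε-ball is shown to lie, as $\varepsilon\to0$, between $(c\sqrt n)^n$ and $(C\sqrt n\log(n+1))^n$, with absolute constants $c$ and $C$. The lower bound comes from a vector labelling and also holds where comparing volumes gives only an exponential bound. The upper bound comes from a branching random walk. On an $M$-dimensional product of unit simplices, with an $\ell_p$-norm on each factor, the least number is determined for all $\varepsilon\le\frac12$ up to a factor $C_p^M$. For $p=1$ it is $(\sqrt M/\varepsilon)^M$, whereas the V-triangulation has at least $M!/\varepsilon^M$ simplices. The results concern the size of a triangulation and not the cost of a replacement step.

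*Key words:* Triangulation, mesh, vector labelling, product of unit simplices, normed space.

## 1. Introduction

For the nonlinear complementarity problem on a product $S=\prod_{j=1}^N S^{n_j}$ of unit simplices, of dimension $M=\sum_j n_j$, Doup and Talman [6] proposed the product-ray algorithm and the V-triangulation on which it runs. By their Lemma 3.7, the error at the terminal simplex is controlled by the variation of the function over a simplex. For a Lipschitz function a prescribed accuracy is therefore obtained from a prescribed mesh. They compare several triangulations and point out that others could be used. This leads to the question how economical a triangulation with a given mesh can be.

Counting simplices is one of the classical ways to compare triangulations, see Todd [15] and Dang [2]. The standard triangulations have about $n!$ simplices in an $n$-cube, which Orden and Santos [11] reduced to $O(0.816^n n!)$. Lower bounds rest on volumes or weighted volumes, see Glazyrin [9] for the cube and Seacrest and Su [13] for products of simplices.

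For the maximum norm and the Euclidean norm, Hadamard's inequality shows that $n^{n/2}$ simplices per ball are needed, up to an exponential factor. The Delaunay triangulation of random points has this order of simplices per point (Dwyer [7]), but without a bound on the mesh. For other norms volumes say much less. In the $\ell_1$-norm, the natural distance between price vectors or mixed strategies, a ball is a union of only $2^n$ simplices. The published bounds known to us thus leave the whole range from $C^n$ to about $n!$ open for this norm.

We prove that the answer is essentially the same for all norms. A *triangulation* of a polytope is a finite face-to-face subdivision into simplices, in which new vertices are allowed. Its *size* is the number of full-dimensional simplices, and its *mesh* is the largest length of an edge. Let $P$ be an $n$-dimensional polytope in $R^n$, let $B$ be the unit ball of an arbitrary norm, and let $t(P,\varepsilon)$ be the least size of a triangulation of $P$ with mesh at most $\varepsilon$. The main result is

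$$
(c\sqrt n)^n\le\liminf_{\varepsilon\to0}\,t(P,\varepsilon)\frac{\operatorname{vol}\varepsilon B}{\operatorname{vol}P}\le\limsup_{\varepsilon\to0}\,t(P,\varepsilon)\frac{\operatorname{vol}\varepsilon B}{\operatorname{vol}P}\le\big(C\sqrt n\log(n+1)\big)^n. \tag{1.1}
$$

So the best triangulation has $n^{n/2+o(n)}$ simplices per ball, whatever the norm. The logarithm can be omitted when the norm is invariant under sign changes of the coordinates.

For the lower bound we compare volumes in the space of the labels instead of in $P$. Labellings have been used before to count simplices, in the polytopal Sperner lemma of [4]. For the upper bound we take a regular triangulation (see [5]) with random heights. Independent heights give few simplices but occasionally a long edge. We therefore let heights be inherited along a tree, which excludes long edges with certainty. The count rests on an estimate for ties at the maximum, akin to the isolation arguments in [1]. Three published theorems of convex geometry are used, and they are stated where they are needed.

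On $S$ we obtain bounds for each mesh separately. With the $\ell_1$-norm on each factor and $\varepsilon\le\frac12$, the least size is $(\sqrt M/\varepsilon)^M$ up to a factor $C^M$.

Section 2 shows the labelling argument in its simplest form on the unit simplex. Sections 3 and 4 prove the two sides of (1.1). Section 5 deals with the product space $S$. In Section 6 we construct a triangulation of optimal order for the product-ray algorithm and compare it with the V-triangulation.

Throughout, $c,C,C_1,\ldots$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and $K^\circ$ is the polar of $K$. If each vertex $y$ of a triangulation has a vector label $z(y)$, then $\bar z$ denotes the piecewise linear extension of $z$.

## 2. Triangulations of the unit simplex

The simplex $S^n=\{x\in R^{n+1}_+\mid\sum_i x_i=1\}$ has $\ell_1$-diameter 2. It is covered by at most $4^n$ simplices of diameter 1, namely the sets $\{x\in S^n\mid 2nx\ge b\}$ with $b\in Z_+^{n+1}$ and $\sum_i b_i=n$. In the Euclidean norm, $n$ rounds of bisection reduce the diameter of a simplex by a fixed factor (Kearfott [10]). One might therefore expect a triangulation of exponential size to halve the $\ell_1$-diameter. For large $n$ it cannot even reduce it by one percent.

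**Theorem 2.1.** *Let $0<\eta<1$. A triangulation of $S^n$ with $\ell_1$-mesh at most $2(1-\eta)$ has size at least $\big(\sqrt{\eta(n+1)}/e\big)^{n+1}$.*

**Proof.** Label the vertex $y$ with the unit vector $z(y)=(\sqrt{y_1},\ldots,\sqrt{y_{n+1}})$. For vertices $y,y'$ of one simplex,

$$z(y)^{\rm T}z(y')\ge\sum_i\min(y_i,y_i')=1-\tfrac12\|y-y'\|_1\ge\eta .$$

Hence $|\bar z(x)|^2\ge\eta$ for all $x$. The map $x\mapsto\bar z(x)/\sum_i\bar z_i(x)$ sends every face of $S^n$ into itself, so it is onto $S^n$.

It follows that the sets $\operatorname{conv}(\{0\}\cup\bar z(\sigma))$, with $\sigma$ an $n$-simplex, cover the nonnegative part of the ball of radius $\sqrt\eta$. This part contains a cube with side $\sqrt{\eta/(n+1)}$. By Hadamard's inequality each covering set has volume at most $1/(n+1)!$. Since $(n+1)!\ge((n+1)/e)^{n+1}$, the bound follows. □

The labels carry the simplices into a round body, of which each can fill only a small part. The next section does the same for an arbitrary norm.

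## 3. A lower bound for an arbitrary norm

We use the following form of Milman's theorem (see [12, Chapter 7]). For every symmetric convex body $B$ in $R^n$ there is a centred ellipsoid $D$ such that

$$\operatorname{vol}(B+D)\le C_1^n\operatorname{vol}B\quad\text{and}\quad\operatorname{vol}D^\circ\le C_1^n\operatorname{vol}(B^\circ\cap D^\circ). \tag{3.1}$$

**Theorem 3.1.** *Let $B$ be the unit ball of a norm on $R^n$, let $U=B+D$, and let $P_\varepsilon=\{\theta\mid\theta+5\varepsilon U\subset P\}$. Then*

$$t(P,\varepsilon)\ge\Big(\frac{\sqrt n}{24eC_1^2}\Big)^n\frac{\operatorname{vol}P_\varepsilon}{\operatorname{vol}\varepsilon B}.$$

*In particular, the first inequality of (1.1) holds.*

**Proof.** Take a triangulation with mesh at most $\varepsilon$. Since $B\subset U$, its mesh in the norm $\|\cdot\|_U$ with unit ball $U$ is also at most $\varepsilon$.

Fix $\theta\in P_\varepsilon$ and label each vertex $y$ with a vector $z(y)\in U^\circ$ such that $z(y)^{\rm T}(y-\theta)=\|y-\theta\|_U$. If $y$ is a vertex of a simplex containing $x$, then

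$$z(y)^{\rm T}(x-\theta)\ge\|y-\theta\|_U-\varepsilon\ge\|x-\theta\|_U-2\varepsilon .$$

So for every $\xi\in\frac12U^\circ$,

$$(\bar z(x)-\xi)^{\rm T}(x-\theta)\ge\tfrac12\|x-\theta\|_U-2\varepsilon .$$

The right-hand side is positive on the boundary of $\theta+5\varepsilon U$. By Brouwer's theorem $\bar z$ takes the value $\xi$ in this set. The images of the simplices meeting $\theta+5\varepsilon U$ therefore cover $\frac12U^\circ$. Since $U^\circ\supset\frac12(B^\circ\cap D^\circ)$, the covered set has volume at least $(4C_1)^{-n}\operatorname{vol}D^\circ$.

Each image is a possibly degenerate simplex in the ellipsoid $D^\circ$. A simplex in the Euclidean unit ball has volume at most $2^n/n!$, and this ball contains a cube with side $2/\sqrt n$. Hence each image has volume at most $(e/\sqrt n)^n\operatorname{vol}D^\circ$. Consequently at least $(\sqrt n/(4eC_1))^n$ simplices meet $\theta+5\varepsilon U$.

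A simplex with a vertex $y$ can meet $\theta+5\varepsilon U$ only if $\theta\in y+6\varepsilon U$. By (3.1) this set has volume at most $(6C_1)^n\operatorname{vol}\varepsilon B$. Integration over $\theta\in P_\varepsilon$ gives the inequality. Finally, $\operatorname{vol}P_\varepsilon\to\operatorname{vol}P$ as $\varepsilon\to0$. □

## 4. A triangulation for an arbitrary norm

Let $\|\cdot\|$ be a norm with unit ball $B$ and dual norm $\|\cdot\|_*$. Let $\gamma$ be a standard Gaussian vector in $R^n$ and put $a=E\|\gamma\|$.

By the theorem of Figiel, Tomczak-Jaegermann and Pisier (see [12, Chapter 3]), linear coordinates can be chosen such that $E\|\gamma\|\,E\|\gamma\|_*\le Cn\log(n+1)$. Urysohn's inequality gives $(\operatorname{vol}B)^{1/n}\le CE\|\gamma\|_*/n$. Since (1.1) does not depend on the coordinates, we may assume that

$$a\,(\operatorname{vol}B)^{1/n}\le C_2\log(n+1). \tag{4.1}$$

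By Talagrand's theorem [14], applied to $B^\circ$, there are vectors $f_1,f_2,\ldots$ such that

$$|f_i|\le\frac{C_3a}{\sqrt{\log(i+1)}}\quad\text{and}\quad\|u\|\le\sup_i|f_i^{\rm T}u|\ \text{ for all }u. \tag{4.2}$$

We call the vectors $\pm\sqrt{8\log(i+1)}\,f_i/|f_i|$, for $f_i\ne0$, the *moves*. They satisfy

$$\sum_b e^{-|b|^2/2}\le2\sum_{i\ge1}(i+1)^{-4}<\tfrac14 . \tag{4.3}$$

Let $K$ be the symmetric convex set

$$K=\{u\mid b^{\rm T}u\le\tfrac32|b|^2\text{ for all moves }b\}.$$

From (4.2) we get $K\subset5C_3aB$.

**Definition 4.1.** A *word* is a finite, possibly empty, sequence $w=(b_1,\ldots,b_r)$ of moves. We write $u\preceq w$ if $u$ is a prefix of $w$, equality allowed, and then call $w$ an extension of $u$. Let $X_w$, one for each word, be independent exponential variables with mean one. Put

$$y_w=\sum_{l=1}^r b_l,\qquad g_w=\sum_{u\preceq w}X_u-\sum_{l=1}^r|b_l|^2 .$$

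The *score* of $w$ at $\theta\in R^n$ is

$$s_w(\theta)=\theta^{\rm T}y_w-\tfrac12|y_w|^2+g_w .$$

The cell $\sigma(\theta)$ is the convex hull of the points $y_w$ for which $s_w(\theta)$ is maximal.

For a finite set $W$ of words, and with the other variables fixed, $(g_w)_{w\in W}$ is an affine function of $(X_w)_{w\in W}$. Its matrix is triangular with unit diagonal. In particular $(g_w)_{w\in W}$ has a density.

**Lemma 4.2.** *With probability one the cells form a locally finite triangulation $G$ of $R^n$, and $\sigma(\theta)\subset\theta+K$ for all $\theta$. In particular $G$ has mesh at most $10C_3a$.*

**Proof.** Since $Ee^{X_w/2}=2$, inequality (4.3) gives $E\sum_we^{g_w/2}\le2\sum_{r\ge0}2^{-r}$. So with probability one only finitely many $g_w$ exceed any given level. We have $s_w(\theta)\le\frac12|\theta|^2+g_w$, and the empty word has a nonnegative score. On a bounded set, $F=\max_ws_w$ is therefore the maximum of finitely many affine functions, and $\sigma(\theta)$ is the subdifferential of $F$ at $\theta$.

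Let $w$ be maximal at $\theta$, and let $w'$ be $w$ followed by the move $b$. Then

$$0\ge s_{w'}(\theta)-s_w(\theta)=b^{\rm T}(\theta-y_w)-\tfrac32|b|^2+X_{w'} .$$

As $X_{w'}\ge0$ and $b$ is arbitrary, $\theta-y_w\in K$. Hence $\sigma(\theta)\subset\theta+K$.

It follows that $F$ grows quadratically. For each $x$ the function $F(\theta)-x^{\rm T}\theta$ thus has a minimum, and $x\in\sigma(\theta)$ at a minimizer. So the cells cover $R^n$. They form the regular subdivision dual to $F$, which is face-to-face. It is locally finite because $x\in\sigma(\theta)$ implies $\theta\in x+K$.

Finally, suppose that words with affinely dependent points have equal scores at some $\theta$. Then their $g_w$ satisfy a fixed nontrivial affine equation, which has probability zero. There are countably many finite sets of words, so with probability one the maximal words have affinely independent points at every $\theta$. □

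An $n$-simplex of $G$ equals $\sigma(\theta)$ for exactly one $\theta$, which we call its *slope*. The next lemma shows that $G$ has few small simplices.

**Lemma 4.3.** *For every Borel set $\Theta\subset R^n$,*

$$E\sum_\sigma\frac1{\operatorname{vol}\sigma}\le n!\operatorname{vol}\Theta,$$

*where the sum is over the $n$-simplices of $G$ with slope in $\Theta$.*

**Proof.** Let $W$ be a set of $n+1$ words whose points span an $n$-simplex $\sigma_W$, and fix the variables $X_u$, $u\notin W$. For $\theta\in R^n$ and $\beta\in R$ there are unique values $\xi_w(\theta,\beta)$ of $X_w$, $w\in W$, which give all words of $W$ the score $\beta$ at $\theta$. Put $\chi_W(\theta,\beta)=1$ if these values are nonnegative and give every other word a score below $\beta$. Put $\chi_W(\theta,\beta)=0$ otherwise. Define

$$\rho_W(\theta)=E\int\chi_W(\theta,\beta)\exp\Big(-\sum_{w\in W}\xi_w(\theta,\beta)\Big)\,d\beta ,$$

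where the expectation is over the variables outside $W$.

The map $(\theta,\beta)\mapsto(\xi_w)_{w\in W}$ has absolute determinant $n!\operatorname{vol}\sigma_W$. So the probability that $W$ is the set of maximal words at some $\theta\in\Theta$ equals

$$n!\operatorname{vol}\sigma_W\int_\Theta\rho_W(\theta)\,d\theta .$$

It therefore suffices to prove that

$$\sum_W\rho_W(\theta)\le1\quad\text{for every }\theta. \tag{4.4}$$

Fix $\theta$, and choose in each $W$ a shortest word $w_0$. Let $\Omega_W$ be the event that, for some $\beta$ with $\chi_W(\theta,\beta)=1$,

$$X_w=\xi_w(\theta,\beta)+d_w\quad(w\in W),\qquad d_{w_0}=0,\quad d_w>0\ \text{ for }w\ne w_0 .$$

No proper prefix of $w_0$ lies in $W$, so $\xi_{w_0}(\theta,\beta)-\beta$ does not depend on $\beta$. The change of variables from $(\beta,(d_w)_{w\ne w_0})$ to $(X_w)_{w\in W}$ thus has determinant one. Each $d_w$ contributes a factor $e^{-d_w}$ to the density, and this factor integrates to one. Hence $\Omega_W$ has probability $\rho_W(\theta)$.

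We show that the events $\Omega_W$ are disjoint. Adding the amounts $d_w$ raises the score of a word $u$ by the sum of $d_w$ over all $w\in W$ with $w\preceq u$. On $\Omega_W$ the scores at $\theta$ therefore have two properties.

(a) A word in $W$ has score at least $\beta$, and a higher score than each of its proper prefixes in $W$.

(b) A word outside $W$ has a lower score than its longest prefix in $W$. If it has no prefix in $W$, its score is below $\beta$.

Consider the following procedure, which does not refer to $W$. Select a remaining word with the highest score, breaking ties by a fixed order, and delete it together with all its extensions. Do this $n+1$ times.

We claim that on $\Omega_W$ the selected words lie in $W$ and that the unselected words of $W$ are not deleted. Suppose this holds before one of the steps. A remaining word outside $W$ has no selected prefix, so by (a) and (b) some remaining word of $W$ has a higher score. The next selected word thus lies in $W$. By (a) none of its proper extensions in $W$ still remains, which proves the claim.

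So on $\Omega_W$ the procedure returns $W$. The events are therefore disjoint, and (4.4) follows. □

**Theorem 4.4.** *For every norm on $R^n$ and every $n$-dimensional polytope $P$, the last inequality of (1.1) holds.*

**Proof.** For a compact set $Z$, let $\nu(Z)$ be the number of $n$-simplices of $G$ meeting $Z$. By Lemma 4.2 these simplices lie in $Z+2K$ and have slopes in $Z+K$. The Cauchy–Schwarz inequality gives

$$\nu(Z)^2\le\Big(\sum\operatorname{vol}\sigma\Big)\Big(\sum\frac1{\operatorname{vol}\sigma}\Big),$$

with both sums over these simplices. By Lemma 4.3,

$$E\,\nu(Z)\le\sqrt{n!}\,\operatorname{vol}(Z+2K). \tag{4.5}$$

Put $\lambda=10C_3a/\varepsilon$. The intersections of $\lambda P$ with the simplices of $G$ form a polyhedral subdivision of $\lambda P$. Pulling its vertices in a fixed order (see [5]) refines it to a triangulation without new vertices. The simplices of $G$ inside $\lambda P$ are unchanged. Each simplex meeting the boundary of $\lambda P$ yields a number of simplices which is bounded in terms of $n$ and $P$.

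Apply (4.5) to $\lambda P$ and to its boundary. For fixed $P$ and $B$, the expected size is at most $\sqrt{n!}\,\lambda^n\operatorname{vol}P+O(\lambda^{n-1})$. After scaling by $1/\lambda$ the mesh is at most $\varepsilon$. Hence

$$\limsup_{\varepsilon\to0}\varepsilon^nt(P,\varepsilon)\le\sqrt{n!}\,(10C_3a)^n\operatorname{vol}P,$$

and (4.1) completes the proof. □

## 5. Triangulations of the product space S of unit simplices

On $S=\prod_jS^{n_j}$ neither the limit nor the logarithm is needed when the norms are symmetric. A norm on $R^{n_j+1}$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Given such a norm $\|\cdot\|_j$, the *$j$-th mesh* of a triangulation of $S$ is the largest value of $\|y_j-y_j'\|_j$ over its edges $yy'$.

For positive integers $m=(m_1,\ldots,m_N)$ put $k_j=\min(m_j,n_j)$ and

$$h_j=\frac{\|e(1)+\cdots+e(k_j)\|_j}{m_j},\qquad\Phi(m)=\prod_{j=1}^N\Big(\frac{m_j^2M}{k_jn_j}\Big)^{n_j/2},$$

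where $e(i)$ is the $i$-th unit vector.

**Theorem 5.1.** *Let the norms be symmetric. A triangulation of $S$ whose $j$-th mesh is at most $h_j/2$ for every $j$ with $m_j\ge2$ has size at least $840^{-M}\Phi(m)$.*

**Proof.** A symmetric norm does not increase when coordinates are replaced by zero or when their absolute values are averaged. So for every edge $yy'$, every $j$ with $m_j\ge2$ and every set $A$ of at most $k_j$ indices,

$$\sum_{i\in A}m_j|y_{j,i}-y_{j,i}'|\le k_j/2. \tag{5.1}$$

Consider the vectors $\theta=(\theta_1,\ldots,\theta_N)$ with $\theta_j\in Z_+^{n_j}$ and $\sum_i\theta_{j,i}\le m_j-k_j$. There are at least $\prod_j(m_j/k_j)^{n_j}$ of them. Each defines labels in $R^M$ by

$$w_{j,i}(y)=m_jy_{j,i}-\theta_{j,i},\qquad z_{j,i}(y)=\min\{1,\max\{0,w_{j,i}(y)\}\},\qquad i\le n_j .$$

Let $Q$ be the box $\prod_j[k_j/(8n_j),\,k_j/(4n_j)]^{n_j}$.

*Step 1: if $x_{j,n_j+1}=0$, then $\bar z_{j,i}(x)>k_j/(4n_j)$ for some $i$.*

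Suppose not, and omit the index $j$. Write $x=\sum_l\lambda_ly^l$ with positive weights on the vertices of a simplex, and let $w^l=w(y^l)$ and $z^l=z(y^l)$. All these vertices have $y^l_{n+1}=0$, so $\sum_iw_i^l\ge k$. One of them, say $y^0$, has $\sum_iz_i^0\le k/4$. The set $A=\{i\mid w_i^0\ge1\}$ then has at most $k/4$ elements, and

$$\sum_{i\in A}w_i^0\ge3k/4 .$$

For $m=1$ this is already a contradiction. Otherwise, note that $|w_i^0-w_i^l|\ge w_i^0(1-z_i^l)$ for $i\in A$, because $z_i^l<1$ implies $w_i^l\le z_i^l\le z_i^lw_i^0$. Since $\bar z_i(x)\le\frac14$,

$$\sum_l\lambda_l\sum_{i\in A}|w_i^0-w_i^l|\ge\tfrac34\sum_{i\in A}w_i^0\ge\tfrac9{16}k,$$

which contradicts (5.1).

*Step 2: $\bar z(S)$ contains $Q$.*

For $\xi\in Q$ put $f_{j,i}=\xi_{j,i}-\bar z_{j,i}$ for $i\le n_j$, and $f_{j,n_j+1}=0$. By Brouwer's theorem $f$ has a stationary point $x$ in $S$. That is, $x_{j,i}>0$ implies $f_{j,i}(x)=\beta_j$, where $\beta_j=\max_if_{j,i}(x)\ge0$.

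If $x_{j,i}=0$ and $i\le n_j$, then $f_{j,i}(x)=\xi_{j,i}>0$. So $f(x)\ge0$, and Step 1 gives $x_{j,n_j+1}>0$ for all $j$. Hence all $\beta_j$ are zero, and $\bar z(x)=\xi$.

*Step 3: many simplices have an image meeting $Q$.*

The labels are nonnegative and satisfy $|z_j(y)|^2\le k_j$. Thus $|z_j(y)-z_j(y')|^2\le2k_j$. If the $j$-th block of coordinates is multiplied by $\sqrt{n_j/(2k_j)}$, all edges of an image have length at most $\sqrt M$. By Hadamard's inequality,

$$\operatorname{vol}\bar z(\sigma)\le(e/\sqrt M)^M\prod_j(2k_j/n_j)^{n_j/2}.$$

By Step 2, at least $(8\sqrt2e)^{-M}\prod_j(Mk_j/n_j)^{n_j/2}$ simplices have an image meeting $Q$.

*Step 4: a simplex is counted in Step 3 for at most $(10e)^M$ vectors $\theta$.*

If $m_j\le n_j$, then $\theta_j=0$. Let $m_j>n_j$ and again omit $j$, so that $k=n$. Fix a vertex $y^0$ of the simplex, and let $x=\sum_l\lambda_ly^l$ be a point of it with $\bar z(x)\in Q$.

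The vertices with $w_i^l>0$ have total weight at least $\frac18$, and those with $w_i^l<1$ have total weight at least $\frac34$. The distance from $w_i^0$ to $[0,1]$ is therefore at most $8\sum_l\lambda_l|w_i^l-w_i^0|$. By (5.1) these distances sum to at most $4n$. So the cube $\theta+[0,1]^n$ lies in the $\ell_1$-ball of radius $5n$ around $(my_1^0,\ldots,my_n^0)$. This ball has volume $(10n)^n/n!\le(10e)^n$, which proves Step 4.

Summing over $\theta$ gives the theorem, since $80\sqrt2e^2<840$. □

For the converse we cut $S$ into small polytopes and triangulate these by independent heights. Let $A$ be a finite set which affinely spans $R^d$. For $\theta\in R^d$, let $p_\theta$ be the probability distribution on $A$ proportional to $e^{\theta^{\rm T}y}$, and let $\Sigma_\theta$ be its covariance matrix. Put

$$J(A)=\int_{R^d}\sqrt{\det\Sigma_\theta}\,d\theta .$$

The same integral governs the number of real zeros of random sparse polynomial systems, see [8]. It is invariant under translation of $A$, and $J(A\times A')=J(A)J(A')$.

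**Lemma 5.2.** *Let $g_y$, $y\in A$, be independent with distribution function $\exp(-e^{-s})$. The convex hulls of the sets of maximizers of $\theta^{\rm T}y+g_y$ form, with probability one, a triangulation of $\operatorname{conv}A$. Its expected size is at most $\sqrt{d!}\,J(A)$.*

**Proof.** Generic heights give a regular triangulation. For a set $W$ of $d+1$ points, let $\Delta_W=d!\operatorname{vol}\operatorname{conv}W$. Substitute $g_y=\beta-\theta^{\rm T}y$ for $y\in W$. The probability that $W$ spans a $d$-simplex of the triangulation is then

$$\Delta_W\iint\prod_{y\in W}e^{\theta^{\rm T}y-\beta}\exp\Big(-\sum_{y\in A}e^{\theta^{\rm T}y-\beta}\Big)d\beta\,d\theta=d!\,\Delta_W\int\prod_{y\in W}p_\theta(y)\,d\theta .$$

By the Cauchy–Binet formula, $\sum_W\Delta_W^2\prod_{y\in W}p_\theta(y)=\det\Sigma_\theta$. Moreover $\sum_W\prod_{y\in W}p_\theta(y)\le1/(d+1)!$. The Cauchy–Schwarz inequality gives the result. □

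For $1\le r\le n$, let $A_r$ be the set of vectors in $\{0,1\}^{n+1}$ with sum $r$. We regard it as a subset of $R^n$ by omitting the last coordinate.

**Lemma 5.3.** $J(A_r)\le(n+1)\,13^n(r/n)^{n/2}$.

**Proof.** Denote the parameter by $\eta\in R^n$. There is a unique $\tau=\tau(\eta)$ such that the vector $\theta=(\eta_1+\tau,\ldots,\eta_n+\tau,\tau)$ and the numbers $u_i=e^{\theta_i}/(1+e^{\theta_i})$ satisfy $\sum_{i=1}^{n+1}u_i=r$. Then $p_\eta$ is the law of independent Bernoulli variables $Y_i$ with means $u_i$, conditioned on their sum $Y$ being $r$.

By Darroch's theorem [3], a sum of independent Bernoulli variables with integer mean has this mean as its most probable value. Hence

$$\Pr(Y_i=1,\,Y=r)=e^{\theta_i}\Pr(Y_i=0,\,Y=r-1)\le e^{\theta_i}\Pr(Y=r).$$

In the same way, $\Pr(Y_i=0,\,Y=r)\le e^{-\theta_i}\Pr(Y=r)$. The conditional variance of $Y_i$ is thus at most $e^{-|\theta_i|}\le4u_i(1-u_i)$. By Hadamard's inequality,

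$$\sqrt{\det\Sigma_\eta}\le2^n\prod_{i\le n}\sqrt{u_i(1-u_i)} .$$

Let $\omega_i=u_i(1-u_i)/\sum_lu_l(1-u_l)$, so that the $n+1$ numbers $\omega_i$ sum to one. A permutation of the $n+1$ coordinates acts unimodularly on $\eta$ and preserves $\det\Sigma_\eta$. Therefore

$$J(A_r)=(n+1)\int\sqrt{\det\Sigma_\eta}\;\omega_{n+1}\,d\eta .$$

Since $\partial\tau/\partial\eta_i=-\omega_i$, the injective map $\eta\mapsto(\theta_1,\ldots,\theta_n)$ has Jacobian $\omega_{n+1}$.

Now write $u_i=\sin^2\alpha_i$ with $0<\alpha_i<\pi/2$, for $i\le n$. Then $\sqrt{u_i(1-u_i)}\,d\theta_i=2\,d\alpha_i$ and $|\alpha|\le\frac\pi2\sqrt r$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so

$$J(A_r)\le(n+1)\,4^n\,2^{-n}\big(\tfrac\pi2\sqrt r\big)^n(2\pi e/n)^{n/2}.$$

Finally, $\pi\sqrt{2\pi e}<13$. □

**Theorem 5.4.** *For every $m$ there is a triangulation of $S$ of size at most $213^M\Phi(m)$ whose $j$-th mesh is at most $2h_j$, for all $j$ and all symmetric norms simultaneously.*

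**Proof.** Consider one factor and omit $j$. The hyperplanes on which a coordinate is an integer cut $mS^n$ into the cells $b+\operatorname{conv}A_r$, where $1\le r\le k$, $b\in Z_+^{n+1}$ and $\sum_ib_i=m-r$. Two vertices of a cell differ by $\pm1$ in at most $2k$ coordinates and agree in the others. After division by $m$ the cell therefore has diameter at most $2h$.

There are at most $n\binom{m+n}{n}\le n(2em/k)^n$ cells. By Lemma 5.3 and $n(n+1)\le3^n$, the sum of $J$ over their vertex sets is at most $213^n(m^2/(kn))^{n/2}$.

The products of these cells subdivide $S$. Give all their vertices independent heights as in Lemma 5.2, and triangulate each product accordingly. The triangulation of a face depends only on the heights on that face, so the pieces fit together. Since $J$ is multiplicative and $\sqrt{M!}\le M^{M/2}$, the expected size is at most $213^M\Phi(m)$. □

**Corollary 5.5.** *Let $1\le p\le\infty$, $1/p+1/q=1$ and $0<\varepsilon\le\frac12$. The least size of a triangulation of $S$ with $\ell_p$-mesh at most $\varepsilon$ in each factor lies between $C_p^{-M}\Psi$ and $C_p^M\Psi$, where $C_p$ depends only on $p$ and*

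$$\Psi=\prod_{j=1}^N\Big(\frac1\varepsilon\sqrt{\frac M{n_j}}\,\min(n_j,\varepsilon^{-q})^{1/p-1/2}\Big)^{n_j}.$$

*For $p=1$ we read $\varepsilon^{-q}=\infty$, so that $\Psi=(\sqrt M/\varepsilon)^M$.*

**Proof.** Here $h_j=h_j(m_j)$ with $h_j(s)=\min(s,n_j)^{1/p}/s$. Let $\mu_j\ge1$ be the real solution of $h_j(\mu_j)=\varepsilon$. Then $\Phi(\mu)=\Psi$. Changing each $\mu_j$ by a factor at most $\alpha$ changes $\Phi$ by a factor at most $\alpha^M$.

For $p>1$ we have $h_j(\alpha s)\le\alpha^{-1/q}h_j(s)$ when $\alpha\ge1$. Apply Theorem 5.1 with $m_j=\max(1,\lfloor2^{-q}\mu_j\rfloor)$ and Theorem 5.4 with $m_j=\lceil2^q\mu_j\rceil$. For $p=1$ we have $\mu_j=n_j/\varepsilon$, and we take $\lfloor\mu_j/2\rfloor$ and $\lceil2\mu_j\rceil$ instead. □

For fixed $\varepsilon$ the least size on $S^n$ is thus exponential in $n$ for every $p>1$, but of order $n^{n/2}$ for $p=1$.

**Corollary 5.6.** *If the norm is invariant under sign changes of the coordinates, the logarithm in (1.1) can be omitted.*

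**Proof.** Let $u\in B$ be a positive vector maximizing $\prod_iu_i$. Then $B\subset\{x\mid\sum_i|x_i|/u_i\le n\}$, so $\operatorname{vol}B\le(2e)^n\prod_iu_i$.

Cut $P$ by the grid with sides $\varepsilon u_i$. Its boxes have diameter at most $\varepsilon$. Triangulate all cells by independent heights. By Lemmas 5.2 and 5.3, a box inside $P$ yields on average at most $26^n\sqrt{n!}$ simplices. The cells at the boundary yield $O(\varepsilon^{1-n})$ simplices together. □

## 6. A triangulation for the product-ray algorithm

Let the starting point $v$ lie in the relative interior of $S$. The product-ray algorithm needs a triangulation which subdivides each set $A(T)$, the convex hull of $v$ and a proper face $S(T)$ of $S$. In this section the mesh is the largest $\ell_1$-mesh of a factor.

We first count the simplices of the V-triangulation with grid size $1/m$, from Definition 3.3 of [6]. Over a facet with factors of dimensions $n_j'$ it has $\prod_j(n_j'+1)!$ regions. Each region has $m^M(M-1)!/\prod_jn_j'!$ simplices. Summation over the facets gives the size

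$$M!\,m^M\prod_j(n_j+1).$$

The edges on the longest ray from $v$ to a vertex of $S$ have length at least $1/m$. A V-triangulation with mesh at most $\varepsilon$ therefore has at least $M!/\varepsilon^M$ simplices.

**Theorem 6.1.** *For every $v$ in the relative interior of $S$ and $0<\varepsilon\le\frac12$, there is a triangulation of $S$ with mesh at most $\varepsilon$ and size at most $(C\sqrt M/\varepsilon)^M$ which subdivides every $A(T)$. Every triangulation of $S$ with mesh at most $\varepsilon$ has size at least $(c\sqrt M/\varepsilon)^M$.*

**Proof.** The lower bound is contained in Corollary 5.5.

For the upper bound, take the random triangulation of Theorem 5.4 with $m_j=\lceil4n_j/\varepsilon\rceil$. Its mesh is at most $\varepsilon/2$. Its restriction to a facet of $S$ is the same construction for that facet. Since $m_j\le10n_j'/\varepsilon$ whenever $n_j'\ge1$, this restriction has expected size at most $(2130\sqrt M/\varepsilon)^{M-1}$. There are at most $2M$ facets. Choose heights for which the boundary has at most the expected number of simplices, and order the boundary vertices.

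Let $L=\lceil4/\varepsilon\rceil$ and put $y(l)=v+(l/L)(y-v)$. For a boundary simplex with ordered vertices $y^1,\ldots,y^d$, take the simplex with vertices $v,y^1(1),\ldots,y^d(1)$, and the simplices with vertices

$$y^1(l),\ldots,y^i(l),\,y^i(l+1),\ldots,y^d(l+1),\qquad1\le i\le d,\quad1\le l<L .$$

These are the usual staircase triangulations of the layers of the cone from $v$. They agree on common faces, so they triangulate $S$ and each $A(T)$. The mesh is at most $\varepsilon/2+2/L\le\varepsilon$. The size is at most $2M^2L\,(2130\sqrt M/\varepsilon)^{M-1}$, which has the required form. □

To conclude, the V-triangulation is larger than necessary by a factor of at least $M^{M/2}$, apart from exponential factors. Two questions are not answered here. We do not know whether the logarithm in (1.1) is needed for some norm. Also, our triangulations are obtained by a random choice, and we have not shown that their replacement steps are cheap or that a typical path meets fewer of their simplices.
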